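# A Short Proof That Few Batch Queries Determine the Symmetric Node Functions of a Graph Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

The local functions of a dynamical system on a known network can be learned by submitting configurations and observing their successors. Adiga, Kuhlman, Marathe, Ravi, Rosenkrantz and Stearns (2022) proved that when these functions are symmetric, one batch of $O(\Delta(\log\Delta)^{2.5})$ queries suffices, where $\Delta$ is the maximum node degree. We give a short proof of this theorem which yields the stronger bound $7\Delta\log_2\Delta$ for every $\Delta\ge2$. The proof consists of an elementary observation about ties in a random coloring and one application of the Lovász Local Lemma. It also leads to an efficient randomized construction of the query set, answering a question of Adiga et al.

**Keywords:** Graph dynamical systems, symmetric functions, batch queries, random colorings, Lovász Local Lemma

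## 1. Introduction

### 1.1 Inferring local functions by active querying

Graph dynamical systems model the spread of opinions and behaviors through a population. Each node holds a Boolean state, which it updates by applying a local function to its own state and the states of its neighbors. In many models this function is **symmetric**: it depends only on how many of its inputs are 1. To learn such a function, a user must observe it at every possible count. A single configuration supplies an input to all the nodes at once, so one looks for a small set of configurations that presents every count to every node. Such a set is called a **complete query set**.

A node of degree $\Delta$ has $\Delta+2$ possible counts, so at least $\Delta+2$ queries are needed. The main upper bound of Adiga et al. (2022, Theorem 13) comes close to this, however large the network is: *every graph with maximum degree $\Delta\ge2$ has a complete query set of size $O(\Delta(\log\Delta)^{2.5})$.* Our purpose is to give a simpler proof of that theorem.

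### 1.2 Summary of Results

Throughout, $n$ is the number of nodes, $\Delta\ge2$ is the maximum degree, and logarithms are to base 2.

**(a) A short proof with a sharper bound.** We show that there is always a complete query set of size at most $7\Delta\log\Delta$ (Theorem 4). This implies the theorem of Adiga et al. in full. The only external result used is the textbook symmetric Local Lemma.

**(b) Efficient generation of query sets.** A query set meeting this bound can be found in expected time $O(n\Delta\log\Delta)$ (Corollary 6). Adiga et al. (2022, Section 8) left open the problem of attaining their bound efficiently.

### 1.3 Related Work

The query model is due to Adiga et al. (2018, 2022). Rosenkrantz et al. (2022) study the variant in which the network is also unknown.

The only earlier proof of the $O(\Delta(\log\Delta)^{2.5})$ bound that we know of is the original one. It partitions the nodes twice, using two lemmas of Füredi and Kahn (1986); this is where the Local Lemma enters. It then contracts the blocks to form auxiliary graphs, samples independent queries on those graphs, and lifts the queries back to the network. The sampling step needs a lower bound on binomial point probabilities, which is proved in an appendix, and the range $\Delta\le500$ needs a separate argument. Our proof has no partition lemmas, auxiliary graphs, binomial estimates or case distinction on $\Delta$.

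We borrow three ideas.

1. Switching on the color classes of a coloring one after another comes from Algorithm 1 of Adiga et al. (2022). That algorithm uses one coloring with no repeated color in any closed neighborhood, and needs up to $\Delta^2+2$ queries. We allow repeated colors and use several colorings.
2. Our bound on the probability of a tie adapts the proof of the Isolation Lemma of Mulmuley, Vazirani and Vazirani (1987), applied to the family of $j$-element subsets of a neighborhood. We give the argument in full.
3. Using the Local Lemma to replace a dependence on $n$ by a dependence on $\Delta$ is standard, and is also the role it plays in the two works discussed above.

### 1.4 Organization

Section 2 contains the definitions and the statement of the Local Lemma. Section 3 proves the upper bound and then derives the algorithm. Section 4 mentions an open question.

## 2. Synchronous Dynamical Systems and Query Model

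### 2.1 Formal Definitions

A **synchronous dynamical system** (SyDS) consists of a finite undirected graph $G(V,E)$ and a Boolean **local function** $f_v$ for each node $v$. The inputs of $f_v$ are the states of the nodes in the **closed neighborhood** $N[v]$, which consists of $v$ and its neighbors. A **configuration** gives each node a state in $\{0,1\}$. Its **successor** is obtained by evaluating all the local functions simultaneously. The SyDS is **symmetric** if every $f_v$ is symmetric.

### 2.2 Query Model

The user knows $G$ and submits a batch of configurations, called **queries**. The system returns their successors. We identify a query $q$ with the set of nodes to which it gives the state 1, and write
$$\mathrm{score}(q,v)=|q\cap N[v]|.$$

**Definition 1** *A query set $Q$ **covers** a node $v$ if each of the numbers $0,1,\ldots,|N[v]|$ equals $\mathrm{score}(q,v)$ for some $q\in Q$. It is **complete** if it covers every node.*

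In a symmetric SyDS, the response to $q$ reveals the value of $f_v$ on all inputs with $\mathrm{score}(q,v)$ ones. The responses to a complete query set therefore determine all the local functions.

### 2.3 The Local Lemma

We use the following standard form of the Lovász Local Lemma (Erdős and Lovász, 1975; see Alon and Spencer, 2016, Corollary 5.1.2).

**Lemma 2** *Consider finitely many events, each determined by a specified subset of a finite collection of independent random variables. Suppose each event has probability at most $p$ and shares variables with at most $d$ other events. If $e\,p\,(d+1)\le1$, then with positive probability none of the events occurs.*

## 3. Querying Under the Batch Mode: Results Based on Random Colorings

**Overview:** We color the nodes at random with $\Delta+1$ colors and switch on the color classes in order. The score of a node $v$ then climbs from $0$ to $|N[v]|$, skipping a value only when two nodes of $N[v]$ are switched on together. Any particular value is skipped with probability at most $1/2$. With $O(\log\Delta)$ independent colorings, the probability that all of them skip it is small enough for the Local Lemma.

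### 3.1 Obtaining a Complete Query Set From Random Colorings

**Definition 3** *A **random coloring** $c$ gives each node an independent, uniformly distributed color from $\{1,\ldots,\Delta+1\}$. (Adjacent nodes may receive the same color.) The **prefix queries** of $c$ are the $\Delta$ sets*
$$\{u\in V: c(u)\le a\},\qquad a=1,\ldots,\Delta.$$

**Example:** Let $\Delta=3$ and $|N[v]|=4$. If the colors on $N[v]$ are $1,1,3,4$, the prefix queries give $v$ the scores $2,2,3$. If the colors are $1,2,4,4$, the scores are $1,2,2$. Each coloring skips one of the scores $1,2,3$, but their prefix queries together with $\varnothing$ and $V$ cover $v$. □

**Theorem 4** *Let $G(V,E)$ be the graph of a symmetric SyDS, with maximum degree $\Delta\ge2$. There is a complete query set $Q$ with*
$$|Q|\;\le\;\Delta\big(\lceil3\log\Delta\rceil+2\big)+2\;\le\;7\Delta\log\Delta .$$

The proof needs one lemma.

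**Lemma 5** *Fix a node $v$ and an integer $j$ with $0<j<|N[v]|$. With probability at least $1/2$, a random coloring $c$ has a prefix query $q$ with $\mathrm{score}(q,v)=j$.*

**Proof:** Let $m=|N[v]|$. List the nodes of $N[v]$ in order of color, and let their colors be $x_1\le\cdots\le x_m$. If $x_j<x_{j+1}$, then $\{u:c(u)\le x_j\}$ is a prefix query with score $j$. So it suffices to show that $\Pr(x_j=x_{j+1})\le1/2$.

Call a node $u\in N[v]$ *pivotal* if $c(u)$ equals the $j$th entry in the sorted list of the colors of the other $m-1$ nodes of $N[v]$. That entry is independent of $c(u)$, so $u$ is pivotal with probability $1/(\Delta+1)$. The expected number of pivotal nodes is therefore $m/(\Delta+1)\le1$.

If $x_j=x_{j+1}$, then the nodes in positions $j$ and $j+1$ are both pivotal, since deleting either one from the list leaves the other in position $j$. By Markov's inequality, the probability of having two or more pivotal nodes is at most $1/2$. ■

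**Proof of Theorem 4:** Take $t=\lceil3\log\Delta\rceil+2$ independent random colorings. Let $Q$ consist of all their prefix queries together with $\varnothing$ and $V$. Then $|Q|\le\Delta t+2$, which is at most $7\Delta\log\Delta$ because $t\le6\log\Delta$ and $2\le\Delta\log\Delta$.

Let $B_v$ be the event that $Q$ does not cover $v$. The queries $\varnothing$ and $V$ provide the scores $0$ and $|N[v]|$. There are at most $\Delta$ other scores, and by Lemma 5 each is missed by all $t$ colorings with probability at most $2^{-t}$. Hence
$$\Pr(B_v)\;\le\;\Delta\,2^{-t}\;\le\;\frac1{4\Delta^2}.$$

The event $B_v$ is determined by the colors given to the nodes of $N[v]$. It shares variables with another event $B_w$ only if $w$ is within distance two of $v$, and there are at most $\Delta+\Delta(\Delta-1)=\Delta^2$ such nodes $w$. Since $\Delta\ge2$,
$$e\cdot\frac{1}{4\Delta^2}\cdot(\Delta^2+1)\;\le\;\frac{5e}{16}\;<\;1 .$$
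By Lemma 2, there is a choice of the colorings for which no $B_v$ occurs. For this choice, $Q$ is complete. ■

### 3.2 Generating the Query Set Efficiently

The proof of Theorem 4 is now finished. To turn it into an algorithm, we use a result of Moser and Tardos (2010, Theorem 1.2, with every weight equal to $1/(d+1)$). Suppose $r$ events satisfy the hypotheses of Lemma 2 with $d\ge1$. Sample all the variables, and while some event occurs, choose one such event and sample its variables afresh. Their result states that the expected number of these resampling steps is at most $r/d$.

---

**Algorithm 1:** Steps of Algorithm Alg-Random-Prefix

**Input:** A graph $G(V,E)$ with maximum degree $\Delta\ge2$.
**Output:** A complete query set $Q$.

1. Draw $t=\lceil3\log\Delta\rceil+2$ independent random colorings. Let $Q$ denote the set consisting of $\varnothing$, $V$ and the prefix queries of the current colorings.
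2. **While** some node $v$ is not covered by $Q$, redraw the colors of the nodes of $N[v]$ in all $t$ colorings.
3. Output $Q$.

---

**Corollary 6** *Algorithm 1 outputs a complete query set of size at most $7\Delta\log\Delta$. If drawing a color and operating on a machine word take constant time, its expected running time is $O(n\Delta\log\Delta)$.*

**Proof:** The loop ends only when $Q$ is complete, and the size of $Q$ was bounded in Theorem 4. The $n$ events $B_v$ satisfy the hypotheses of Lemma 2 with $d=\Delta^2$, so the expected number of iterations is at most $n/\Delta^2$.

Until Step 3, we store only the colorings and a list of the uncovered nodes. To test a node $v$, we count the occurrences of each color on $N[v]$ in each coloring and take partial sums. This gives all the scores of $v$ in time $O(\Delta t)$. Building the initial list thus takes time $O(n\Delta t)$. After an iteration, at most $\Delta^2+1$ nodes need retesting, so an iteration takes time $O(\Delta^3t)$ and the loop takes expected time $O(n\Delta t)$. Writing out the queries as $n$-bit vectors also takes time $O(n\Delta t)$. ■

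## 4. Directions for Future Work

Theorem 4 is within a factor $O(\log\Delta)$ of the lower bound $\Delta+2$. In our proof this factor comes entirely from repeating the random coloring. We do not know whether it is necessary, that is, whether every graph of maximum degree $\Delta$ has a complete query set of size $O(\Delta)$.
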